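# Spectral Trade-offs in Distributed Tuplewise Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages over pairs of observations are hard to compute on a cluster, because each machine sees only a small fraction of the pairs. Vogel, Bellet, Clémençon, Jelassi and Papa showed that $T$ random repartitions of two samples of sizes $n\ge m$ over $N$ workers leave an excess variance $(N-1)\sigma_0^2/(nmT)$ over the complete $U$-statistic. Here $\sigma_0^2$ is the sum of the squared singular values of the degenerate part of the kernel. We show that the $r$ largest singular values can be removed from this sum, up to a constant factor and a small additive term, by sending $O(r\log^4 n)$ further words to each worker. The estimator is exactly unbiased, uses the kernel as a black box, and needs no smoothness, positivity or incoherence assumption. We also prove lower bounds for all adaptive black-box estimators. Together, these results give the minimax excess variance as a function of the number of evaluated pairs, for every spectral profile, up to logarithmic factors.

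## 1 Introduction

Cluster computing is well suited to statistics that are sums over single observations. Many criteria in ranking, metric learning and testing are instead averages over pairs, that is, $U$-statistics. Most pairs then consist of points stored on different machines, and accuracy has to be paid for with communication.

Vogel et al. [1] quantified this trade-off for two-sample $U$-statistics of degree $(1,1)$. Their estimator $\widehat U_{\mathbf n,N,T}$ averages the local $U$-statistics of $N$ workers over $T$ independent random partitions of the data. Their main result [1, Theorem 2] is
$$\operatorname{Var}(\widehat U_{\mathbf n,N,T})=\operatorname{Var}(U_{\mathbf n})+\frac{N-1}{T}\,\frac{\sigma_0^2}{nm},\tag{1}$$
where $U_{\mathbf n}$ is the complete statistic and $\sigma_0^2$ is the pairwise component of the variance. For a degenerate kernel, the two variances are comparable only when $T$ is at least of order $N$. Each worker has then received an amount of data comparable to the whole dataset.

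Our main contribution is an estimator that improves the order of the excess term. Write $\sigma_0^2=\sum_j s_j^2$, where the $s_j$ are the singular values of the degenerate part of the kernel. For a kernel bounded by 1, with $O(r\log^4 n)$ extra words per worker, its variance is at most
$$\operatorname{Var}(U_{\mathbf n})+C\Big(\frac NT-1\Big)\frac1{nm}\Big(\sum_{j>r}s_j^2+\frac1{N\log^2 n}\Big).$$
Unbounded kernels are handled by truncation. There are three consequences.

- For every fixed square-integrable kernel with $\sigma_0>0$, the excess variance is $o(1)$ times that of (1), at asymptotically negligible extra cost in communication and evaluated pairs, provided $m/(N\log^4n)\to\infty$.
- For bounded kernels with polynomial spectral decay, the variance of $U_{\mathbf n}$ is attained asymptotically without repartitioning. The communication is then polylogarithmic in the sample sizes and polynomial in $N$.
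- For a given number of evaluated pairs, the method is minimax optimal up to logarithmic factors, whatever the spectral profile.

The estimator uses a low-rank control variate. The difficulty is to build one whose error is comparable to the spectral tail when most pairs are never seen and the singular vectors may be concentrated on rare points.

Section 2 gives background and reviews earlier work. Section 3 presents and analyzes the estimator, Section 4 establishes its optimality, and Section 5 lists open questions. All proofs are in the supplementary material.

## 2 Background

This section fixes notation, reviews the two lines of work on which we build, and specifies how costs are counted.

### 2.1 $U$-Statistics and Their Spectrum

Let $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$ be independent i.i.d. samples in arbitrary measurable spaces, with $n\ge m\ge3$. For a square-integrable kernel $h$, the target is $U(h)=\mathbb E\,h(X_1,Z_1)$. Let $H_{kl}=h(X_k,Z_l)$, and write $\langle R\rangle$ for the mean of the entries of a matrix $R$. The complete statistic is $U_{\mathbf n}=\langle H\rangle$.

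Hoeffding's decomposition [2] uses $h_1(x)=\mathbb E\,h(x,Z_1)$, $h_2(z)=\mathbb E\,h(X_1,z)$ and $h_0=h-h_1-h_2+U(h)$. With $\sigma_i^2$ the variance of $h_i$,
$$\operatorname{Var}(U_{\mathbf n})=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}+\frac{\sigma_0^2}{nm}.\tag{2}$$
The *excess variance* of an estimator is its variance minus (2).

The kernel $h_0$ has a singular value expansion $\sum_j s_j\phi_j(x)\psi_j(z)$ in $L^2$ of the data distributions, with $s_1\ge s_2\ge\cdots$. We set
$$\tau_r=\sum_{j>r}s_j^2,$$
so that $\tau_0=\sigma_0^2$ and $\tau_r\to0$. Since $h_0$ is obtained from $h$ by an orthogonal projection in each variable, its singular values are at most those of $h-c$, for any constant $c$.

**Example 1.** Split the first sample space into $r$ cells and replace $h(x,\cdot)$ by one representative per cell. This gives an approximation of rank at most $r$. For the AUC kernel $\mathbb I\{z<x\}$, grouping points by the value of $\mathbb P(Z_1<x)$ yields $\tau_r\le1/r$ under all distributions. For a kernel that is Lipschitz in $x\in[0,1]^q$, a grid yields $\tau_r=O(r^{-2/q})$.

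### 2.2 Incomplete and Distributed $U$-Statistics

Incomplete $U$-statistics [3] average the kernel over $Q$ selected pairs. Minimum-variance designs are classical [4], and efficient constructions are given in [5, 6]. Averaging over a single partition is studied in [7]. All these methods select pairs without looking at the data.

The closest data-dependent result that we know is due to Kong and Zheng [8]. On a single machine, they sort univariate data and stratify it with orthogonal arrays. They obtain an excess variance $o(1/Q)$, with rates under smoothness conditions, and they use clustering for multivariate data. Our bound needs no geometry on the sample spaces, is nonasymptotic, and comes with a lower bound.

Gopalan et al. [9] use Hoeffding's decomposition and singular values to study the two-party bit complexity of estimating a pairwise expectation. In their model the whole kernel is known to both parties, and evaluating it is free.

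### 2.3 Low-Rank Approximation from Few Entries

Treating a low-rank part exactly and sampling the remainder is a known way to reduce variance. Examples include Hutch++ [10], which needs matrix-vector products, and the Nyström control variates of [11].

We use several established tools: squared-norm and adaptive row sampling [12, 13], regression on leverage-sampled columns [14], a chain of decreasing ridge parameters [15], and Johnson–Lindenstrauss norm estimates.

Adaptive sampling as in [13] reads the whole matrix in order to compute residual norms. Randomly pivoted LU [16] samples entries by their squared residual, and needs full access or special structure to do so. Methods that read few entries have relied on incoherence [17] or positive semidefiniteness [18]. Our protocol estimates residual norms by correlated probes inside small pools of points, and assumes only that the entries are bounded.

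### 2.4 Costs in Distributed Data Processing

As in [1], the number $N\ge2$ of workers divides $n$ and $m$, and the data are placed by proportional sampling without replacement (prop-SWOR). Thus worker $i$ holds index blocks $\mathcal R_i^X$ and $\mathcal R_i^Z$ of sizes $n/N$ and $m/N$. The two partitions are uniform, and independent of each other and of the data.

A *word* is an indexed data point or a real number. As in the massively parallel model [19], the *load* of a worker is the number of words it receives; we count it over the whole computation. One repartition has load of order $(n+m)/N$. Broadcasting $D$ words, or summing vectors of length $D$ along a binary tree, has load $O(D)$.

The *number of evaluated pairs* counts the distinct entries of $H$ computed anywhere in the cluster.

Throughout, $L=\lceil\log_2(nm)\rceil$, and $c,C,C_0,C_1$ are universal positive constants.

## 3 Distributed Tuplewise Estimation with a Control Variate

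We first describe the best that can be done with data-independent designs, and then go beyond it.

### 3.1 Data-Independent Strategies

Fix $1\le T\le N$. Keep the $X$-blocks in place and rotate the $Z$-blocks around the workers $T-1$ times. For an $n\times m$ matrix $R$, the mean over the visited pairs is
$$\langle R\rangle_T=\frac{N}{Tnm}\sum_{t=0}^{T-1}\sum_{i=1}^N\ \sum_{k\in\mathcal R_i^X}\ \sum_{l\in\mathcal R_{i+t}^Z}R_{kl},$$
with worker indices taken modulo $N$. The rotation has load $(T-1)m/N$. By Proposition 1 below, $\langle H\rangle_T$ has excess variance $(N/T-1)\sigma_0^2/(nm)$.

This is an instance of the classical equireplicate designs [4], and no data-independent weighting does better. Indeed, take weights that sum to one and are supported on $Q$ pairs. Hoeffding's decomposition and the Cauchy–Schwarz inequality give a variance of at least $\sigma_1^2/n+\sigma_2^2/m+\sigma_0^2/Q$. Rotation attains this with $Q=Tnm/N$. For $T\le N/2$, such designs therefore improve the excess in (1) by a factor of at most two.

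### 3.2 Proposed Approach

Given an approximation $\widehat H$ of $H$, we use
$$U^\star_T=\langle\widehat H\rangle+\langle H-\widehat H\rangle_T.\tag{3}$$
The incomplete version $U^\star_{T,B}$ replaces each of the $NT$ block means in the second term by a mean over $B$ pairs, drawn independently with replacement from that block.

The matrix $\widehat H$ comes from the following protocol. It applies to any $A\in[-1,1]^{n\times m}$ whose entry $A_{kl}$ can be computed from $X_k$ and $Z_l$. Its parameters are a rank $1\le r\le m$ and a number of pools $P\le nm$, which is a positive multiple of $N$. Put $\delta=1/n$ and $d=6rL$, and let $C_0$ be a large integer.

The protocol maintains a set $I$ of rows, initially empty, whose points are known to all workers. Any worker holding $Z_l$ can thus compute $a_l=(A_{kl})_{k\in I}$. One *phase* consists of five steps, all using fresh randomness.

1. **Sample columns.** Set $\widetilde G_{2L}=2^{2L}\delta\,\mathrm{Id}$. For $t=2L-1,\dots,0$, keep each column $l$ independently with probability
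$$q_l=\min\{1,\ C_0L\,a_l^\top\widetilde G_{t+1}^{-1}a_l\}.$$
Set $w_l=1/q_l$ if it is kept and $w_l=0$ otherwise. Broadcast the kept points and their weights, and put $\widetilde G_t=2^t\delta\,\mathrm{Id}+\sum_lw_la_la_l^\top$. Retain the last weights and $\widetilde G=\widetilde G_0$.

2. **Fit.** Let $\beta_k=\widetilde G^{-1}\sum_lw_lA_{kl}a_l$. Put $\alpha_k=\beta_k$ if $\beta_k^\top\widetilde G\beta_k\le6m$, and $\alpha_k=0$ otherwise. Any worker holding $X_k$ can compute $\alpha_k$. Define $\widehat A_{kl}=\alpha_k^\top a_l$.

3. **Estimate column norms.** Draw independent standard Gaussian vectors $g_k\in\mathbb R^J$, where $J=C_0L$. Aggregate and broadcast $\sum_kg_k\alpha_k^\top$. The holder of $Z_l$ computes
$$v_l=\frac2J\Big|\sum_kg_k\alpha_k^\top a_l\Big|^2,\qquad u_l=a_l^\top\widetilde G^{-1}a_l,\qquad c_l=\min\Big\{1,\ u_l+\frac{r(n+v_l)}{nm}\Big\}.$$

4. **Probe.** Each worker hosts $P/N$ pools. Independently for every pool, row $k$ joins with probability $p=r/n$ and column $l$ joins with probability $c_l$. The joining points are sent to the host. If both $k$ and $l$ have joined, the host *probes* (evaluates) $A_{kl}$, independently, with probability
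$$t_{kl}=\min\Big\{1,\ \frac{1+\widehat A_{kl}^2}{13\,m\,c_l}\Big\}.$$
With $\pi_{kl}=p\,c_l\,t_{kl}$, define the score
$$\widehat\mu_k=\delta(1+|\alpha_k|^2)+\frac1P\sum_{\text{pools}}\ \sum_{l:\ (k,l)\text{ probed}}\frac{(A_{kl}-\widehat A_{kl})^2}{\pi_{kl}}.$$

5. **Add rows.** Draw $6r$ rows independently with probabilities proportional to $\widehat\mu_k$. Add them to $I$ and broadcast their points.

After $L$ phases, the protocol runs Steps 1 and 2 once more and returns $\widehat A$.

To make the cost bounds deterministic, it stops and returns $0$ if one of the following *caps* would be exceeded:

- $C_1dL$ kept columns at one level of Step 1;
- $C_1dP/N$ points in the pools of one worker during one phase;
- $C_1L(rP+L)$ probes during one phase.

The inclusion probability $c_l$ has two parts. The entries of $\widehat A$ can be much larger than those of $A$, and $u_l$ lets the probes reach such entries. The term involving $v_l$ limits the correlation that a single column creates among the rows of a pool.

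### 3.3 Analysis

We start with the variance of (3) for an arbitrary control variate. Let $\Pi_n=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$.

**Proposition 1.** *Let $\widehat H$ be square integrable and conditionally independent of the partition given the data. Put $R=H-\widehat H$. Then $U^\star_T$ and $U^\star_{T,B}$ are unbiased, and*
$$\operatorname{Var}(U^\star_T)=\operatorname{Var}(U_{\mathbf n})+\Big(\frac NT-1\Big)\frac{\mathbb E\|\Pi_nR\,\Pi_m\|_F^2}{nm(n-1)(m-1)},$$
$$\operatorname{Var}(U^\star_{T,B})\le\operatorname{Var}(U^\star_T)+\frac{\mathbb E\|R\|_F^2}{nm\,NTB}.$$
*For $\widehat H=0$, the excess variance of $U^\star_T$ is $(N/T-1)\sigma_0^2/(nm)$.*

The next result bounds the error of the protocol. We write $A_r$ for a best rank-$r$ approximation of $A$.

**Theorem 1.** *For every $A\in[-1,1]^{n\times m}$,*
$$\mathbb E\|A-\widehat A\|_F^2\le6\,\|A-A_r\|_F^2+700\,\frac{nm}{P}.$$
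*On every run, each worker has load $O(rL^4+rL^2P/N)$, and the number of evaluated pairs is $O(rnL^3+rL^2P)$. The law of $\widehat A$ does not depend on the partition.*

Now fix $M>0$ and $1\le r\le m-2$. Let $A$ be the matrix $H/M$ with its entries clipped to $[-1,1]$. Run the protocol with rank parameter $r+2$, and use $\widehat H=M\widehat A$ in (3). The term $\langle\widehat H\rangle=M(\sum_k\alpha_k)^\top(\sum_la_l)/(nm)$ requires only two vector sums.

**Theorem 2 (main result).** *Let $h$ be any square-integrable kernel, and put*
$$\varepsilon^2=\tau_r+\frac{M^2}{P}+\mathbb E\big(|h(X_1,Z_1)|-M\big)_+^2.$$
*The estimators $U^\star_T$ and $U^\star_{T,B}$ are unbiased and satisfy*
$$\operatorname{Var}(U^\star_T)\le\operatorname{Var}(U_{\mathbf n})+C\Big(\frac NT-1\Big)\frac{\varepsilon^2}{nm},\qquad \operatorname{Var}(U^\star_{T,B})\le\operatorname{Var}(U^\star_T)+\frac{C\varepsilon^2}{NTB}.$$
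*Their costs beyond the rotation are those of Theorem 1. In particular, if $P=NL^2\le nm$, the extra load is $O(rL^4)$.*

This strengthens both parts of [1, Theorem 2]. The quantity $C\varepsilon^2$ replaces $\sigma_0^2$ in (1). It also replaces $\operatorname{Var}(h)$ in the subsampling term $\operatorname{Var}(h)/(NTB)$ of the incomplete estimator of [1].

**Corollary 1.** *Fix a kernel and distributions with $\sigma_0>0$. Let $n,m\to\infty$, allow $N$ and $T$ to vary, and take $P=NL^2$.*

*(i) Suppose $r\to\infty$ and $rL^4=o(m/N)$, and take $M=\sqrt L$. Then*
$$\frac{\operatorname{Var}(U^\star_T)-\operatorname{Var}(U_{\mathbf n})}{\operatorname{Var}(\widehat U_{\mathbf n,N,T})-\operatorname{Var}(U_{\mathbf n})}\longrightarrow0.$$
*The extra load is $o(m/N)$, and each worker evaluates at most $(1+o(1))Tnm/N^2$ distinct pairs.*

*(ii) Suppose $|h|\le1$ and $\tau_j=O(j^{-\gamma})$ for some $\gamma>0$. Take $M=T=1$ and $r=\lceil(NL^2)^{1/\gamma}\rceil$, and assume $r\le m-2$ and $P\le nm$. Then*
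$$\operatorname{Var}(U^\star_1)=\big(1+O(L^{-2})\big)\operatorname{Var}(U_{\mathbf n}),$$
*with no repartitioning and with load $O(N^{1/\gamma}L^{4+2/\gamma})$.*

For comparison, when the kernel is degenerate, the variance ratio in (1) tends to one only if $T/N\to\infty$. The load is then of larger order than $n+m$.

### 3.4 Practical Considerations

The protocol needs no knowledge of the spectrum or of the distributions, and unbiasedness holds for every choice of its parameters. If $C\varepsilon^2$ exceeds $\sigma_0^2$, the choice $\widehat H=0$ has the better guarantee for $U^\star_T$, and that choice is never worse than (1).

Some costs are not reflected in the load. The protocol uses $O(L^2)$ successive collective operations. Each worker stores the broadcast points and solves linear systems of dimension $O(rL)$, which we treat as exact and do not charge for. Pairs formed by broadcast or pooled points may be recomputed by several workers. We have not optimized constants or logarithms, and we make no claim about measured running time.

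## 4 Optimality of the Trade-off

We now ask whether another adaptive choice of pairs could do better. A *black-box estimator with budget $Q$* sees the data only through at most $Q$ entries of $H$. It may choose them adaptively and at random, and its communication and computation are unrestricted. The estimators of [1] and of Section 3 are of this kind.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\lambda_j\le1$. Let $\mathcal P(\lambda)$ be the class of problems, each a kernel together with two distributions, such that $|h|\le1$ and $s_j^2\le\lambda_j$ for all $j$. Let $\mathcal V(Q)$ be the minimax excess variance over $\mathcal P(\lambda)$, among black-box estimators with budget $Q$ that are unbiased on this class. Define
$$\Gamma_Q(K)=\min_{0\le r\le K}\Big(\sum_{j>r}\lambda_j+\frac rQ\Big)=\sum_{j\le K}\min\Big\{\lambda_j,\frac1Q\Big\}+\sum_{j>K}\lambda_j.$$

**Theorem 3.** *Let $Q=2Tnm/N\le nm/16$ and $K=\lceil16Q/n\rceil$.*

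*(i) For every black-box estimator $\widehat U$ with budget $Q$, biased or not, some problem in $\mathcal P(\lambda)$ satisfies*
$$\mathbb E\big(\widehat U-U(h)\big)^2\ge\operatorname{Var}(U_{\mathbf n})+\frac1{8Q}\sum_{j>K}\lambda_j.$$

*(ii) The minimax excess variance satisfies*
$$\frac cQ\,\Gamma_Q(K)\ \le\ \mathcal V(Q)\ \le\ \frac{CL^2}{Q}\,\Gamma_Q\Big(\Big\lfloor\frac{cQ}{nL^3}\Big\rfloor\Big),$$
*and the upper bound is achieved by an estimator of the form (3).*

For example, if $\lambda_j\asymp j^{-1-\gamma}$, then up to logarithmic factors
$$\mathcal V(Q)\asymp\frac1Q\max\Big\{\Big(\frac nQ\Big)^{\gamma},\ Q^{-\gamma/(1+\gamma)}\Big\}.$$
Data-independent designs remain at order $1/Q$.

The upper bound in (ii) may use many pools, and hence a large load. To stay within the communication budget of [1], take $P=NL^2$ and $r=\lfloor cQ/(nL^4)\rfloor$, assumed to be at least 1. The extra load is then at most $Tm/N$, at most $Q$ pairs are evaluated, and Theorem 2 gives an excess variance of at most
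$$\frac CQ\sum_{j>r}\lambda_j+\frac{C}{TL^2\,nm}.$$
This matches (i), up to the logarithms in $r$ and a term $o(1/(nm))$.

**Remark 1.** The lower bounds concern the whole class $\mathcal P(\lambda)$ under black-box access. A particular kernel may admit a faster method, as the AUC does through sorting.

## 5 Future Work

The logarithmic gap in Theorem 3 remains open. So does the question of whether the term $r/Q$ in $\Gamma_Q$ can be attained with the load of $T$ repartitions. Our results, like (1), concern degree $(1,1)$, and higher degrees would call for a tensor version of Theorem 1. It would also be useful to reuse a control variate across the iterations of the stochastic gradient method of [1].

# SUPPLEMENTARY MATERIAL

## A Proof of Proposition 1

Condition on the data and on $\widehat H$. The matrix $R$ is then fixed and the partition is still uniform. We have
$$U^\star_T-U_{\mathbf n}=\sum_{k,l}\Delta_{kl}R_{kl},\qquad \Delta_{kl}=\frac{N}{Tnm}\,\mathbb I\{(k,l)\text{ is visited}\}-\frac1{nm}.$$
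Each row has $Tm/N$ visited entries and each column has $Tn/N$. So $\Delta$ has zero row and column sums, and $\|\Delta\|_F^2=(N/T-1)/(nm)$.

The law of $\Delta$ is invariant under permutations of rows and of columns. Hence $\mathbb E\Delta=0$, and $\mathbb E[\Delta_{kl}\Delta_{k'l'}]$ depends only on whether $k=k'$ and whether $l=l'$. The zero sums determine these four values up to a common factor, which is fixed by the norm:
$$\mathbb E[\Delta_{kl}\Delta_{k'l'}]=\frac{\|\Delta\|_F^2}{(n-1)(m-1)}\,(\Pi_n)_{kk'}(\Pi_m)_{ll'}.$$
This gives unbiasedness, and the law of total variance gives the first formula.

Now condition on the partition as well. The estimator $U^\star_{T,B}$ has mean $U^\star_T$ and variance at most $\langle(R_{kl}^2)\rangle_T/(NTB)$. Taking expectations gives the second formula.

Finally, $\Pi_nH\Pi_m$ is an orthogonal projection, of rank $(n-1)(m-1)$, applied to the array $(h_0(X_k,Z_l))$. The entries of this array are centered and uncorrelated, with variance $\sigma_0^2$. Thus $\mathbb E\|\Pi_nH\Pi_m\|_F^2=(n-1)(m-1)\sigma_0^2$. ∎

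## B Proof of Theorem 1

We analyze the protocol without its caps and restore them at the end. In Sections B.1–B.3, the set $I$ at the start of a phase is fixed. Note that $|I|\le\min\{d,n\}$. If $I$ is empty, then $\widehat A=0$, $u_l=v_l=0$, and the claims about Steps 1–3 are trivial. We write $|x|_G^2=x^\top Gx$.

### B.1 Sampling the Columns

Let $G_t=2^t\delta\,\mathrm{Id}+\sum_la_la_l^\top$ and $G=G_0$. Let $\mathcal E_1$ be the event that Step 1 respects its cap and that $\frac12G\preceq\widetilde G\preceq\frac32G$.

**Lemma 1.** *For suitable $C_0$ and $C_1$, we have $\mathbb P(\mathcal E_1)\ge1-n^{-6}$. The final weights satisfy $\mathbb Ew_l\le1$.*

*Proof.* Given the earlier levels, $w_l$ has mean 1 if $q_l>0$ and vanishes otherwise. This proves the second claim.

For the first, we use the matrix Bernstein inequality [20, Theorem 1.4]. If $Y_l$ are independent centered symmetric $D\times D$ matrices with $\|Y_l\|\le b$ and $\|\sum_l\mathbb EY_l^2\|\le v$, then
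$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Call level $t$ *good* if $\frac12G_t\preceq\widetilde G_t\preceq\frac32G_t$. Level $2L$ is good, because $\sum_l|a_l|^2\le nm\le2^{2L}\delta$.

Condition on a good level $t+1$. Since $G_t\preceq G_{t+1}\preceq2G_t$, we have $\frac12G_t\preceq\widetilde G_{t+1}\preceq3G_t$. Put
$$y_l=G_t^{-1/2}a_l,\qquad Y_l=(w_l-1)y_ly_l^\top,\qquad\nu=\frac3{C_0L}.$$
Then $\sum_lY_l=G_t^{-1/2}(\widetilde G_t-G_t)G_t^{-1/2}$. If $q_l\in\{0,1\}$, then $Y_l=0$. Otherwise $|y_l|^2/q_l\le\nu$. Therefore $\|Y_l\|\le\nu$ and
$$\sum_l\mathbb EY_l^2\preceq\nu\sum_ly_ly_l^\top\preceq\nu\,\mathrm{Id}.$$
So level $t$ fails to be good with probability at most $2n\,e^{-C_0L/28}$.

Moreover, $\sum_lq_l\le2C_0L\sum_l|y_l|^2\le2C_0Ld$. By the scalar Chernoff bound, more than $4C_0Ld$ columns are kept with probability at most $e^{-2C_0L/3}$. A union bound over the $2L$ levels finishes the proof, for large $C_0$ and $C_1\ge4C_0$. ∎

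### B.2 The Fit

Define
$$\ell_k(\alpha)=\sum_l(A_{kl}-\alpha^\top a_l)^2+\delta|\alpha|^2,\qquad\rho_k=\min_\alpha\ell_k(\alpha).$$

**Lemma 2.** *We have $\mathbb E[\ell_k(\alpha_k)\,\mathbb I_{\mathcal E_1}]\le3\rho_k$. On $\mathcal E_1$,*
$$\sum_l\widehat A_{kl}^2\le12m,\qquad\widehat A_{kl}^2\le6m\,u_l,\qquad\sum_lu_l\le2d.\tag{4}$$
*On every outcome, $\|A-\widehat A\|_F^2\le14n^5$.*

*Proof.* Let $\alpha_k^*$ minimize $\ell_k$. Let $\ell_k^w$ be the same loss with the $l$-th square weighted by $w_l$, so that $\beta_k$ minimizes $\ell_k^w$. Expanding both quadratics around their minimizers gives, on $\mathcal E_1$,
$$\ell_k(\beta_k)=\rho_k+|\beta_k-\alpha_k^*|_G^2\le\rho_k+2|\beta_k-\alpha_k^*|_{\widetilde G}^2\le\rho_k+2\ell_k^w(\alpha_k^*).$$
By Lemma 1, $\mathbb E\,\ell_k^w(\alpha_k^*)\le\rho_k$.

Suppose that $\mathcal E_1$ holds and $\beta_k$ is replaced by zero. Then $|\beta_k|_G^2>4m$. Row $k$ of $A$ has norm at most $\sqrt m$, so the triangle inequality gives
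$$\sqrt{\ell_k(\beta_k)}\ge|\beta_k|_G-\sqrt m>\sqrt m\ge\sqrt{\ell_k(0)}.$$
Thus $\ell_k(\alpha_k)\le\ell_k(\beta_k)$ on $\mathcal E_1$, which proves the first claim.

On $\mathcal E_1$ we have $\sum_l\widehat A_{kl}^2\le|\alpha_k|_G^2\le2|\alpha_k|_{\widetilde G}^2\le12m$. The Cauchy–Schwarz inequality gives $\widehat A_{kl}^2\le|\alpha_k|_{\widetilde G}^2u_l\le6mu_l$. Also $\sum_lu_l\le2\sum_la_l^\top G^{-1}a_l\le2d$.

Finally, $\delta|\alpha_k|^2\le6m$ and $|a_l|^2\le n$ always hold. So $\widehat A_{kl}^2\le6n^2m$, and $\|A-\widehat A\|_F^2\le nm(2+12n^2m)\le14n^5$. ∎

### B.3 The Probes

Let $V_l=\sum_k\widehat A_{kl}^2$. Given Step 1, $v_l$ has the law of $2V_l\chi_J^2/J$, and $\mathbb P(|\chi_J^2/J-1|>1/2)\le2e^{-J/32}$. So, for large $C_0$, the event
$$\mathcal E_2=\mathcal E_1\cap\{V_l\le v_l\le3V_l\text{ for all }l\}$$
has probability at least $1-2n^{-6}$.

**Lemma 3.** *Condition on an outcome of Steps 1–3 in $\mathcal E_2$. Then $\widehat\mu_k$ has mean $\mu_k=\delta+\ell_k(\alpha_k)$. The covariances of the scores are nonnegative, and*
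$$\sum_{k'}\operatorname{Cov}(\widehat\mu_k,\widehat\mu_{k'})\le\kappa\,\mu_k,\qquad\kappa=\frac{54\,nm}{rP}.$$
*For large $C_1$, Step 4 respects its caps with probability at least $1-n^{-6}$.*

*Proof.* The formula for the mean follows from the definition of the score. Put $R=A-\widehat A$.

We first check that $(1+\widehat A_{kl}^2)/m\le13c_l$. If $c_l=1$, this follows from the first bound in (4). Otherwise $c_l\ge u_l+1/m$, and it follows from the second. Hence
$$\pi_{kl}=\frac{p\,(1+\widehat A_{kl}^2)}{13m}.\tag{5}$$

For a single pool, let $W_{kl}=\mathbb I\{(k,l)\text{ probed}\}/\pi_{kl}$. Then
$$\operatorname{Cov}(W_{kl},W_{k'l'})=\begin{cases}1/\pi_{kl}-1&k=k',\ l=l',\\ 1/p-1&k=k',\ l\ne l',\\ 1/c_l-1&k\ne k',\ l=l',\\ 0&\text{otherwise.}\end{cases}$$
All these values are nonnegative. The pools are independent, so
$$\sum_{k'}\operatorname{Cov}(\widehat\mu_k,\widehat\mu_{k'})\le\frac1P\sum_lR_{kl}^2\Big[\frac{R_{kl}^2}{\pi_{kl}}+\frac1p\sum_{l'}R_{kl'}^2+\Big(\frac1{c_l}-1\Big)\sum_{k'}R_{k'l}^2\Big].$$
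We bound the three terms in the bracket using $R_{kl}^2\le2(1+\widehat A_{kl}^2)$.

- By (5), the first is at most $26m/p=26nm/r$.
- By (4), the second is at most $26m/p=26nm/r$.
- The third vanishes if $c_l=1$. Otherwise it is at most $2(n+V_l)/c_l\le2nm/r$.

Since $\sum_lR_{kl}^2\le\mu_k$, the covariance bound follows.

We turn to the caps. By (4), $\sum_lv_l\le36nm$, and so $\sum_lc_l\le2d+37r$. The number of points in one worker's pools is therefore a sum of independent Bernoulli variables with mean $O(dP/N)$. The total number of row memberships in all pools is such a sum with mean $rP$. Given that row $k$ has joined a pool, its number of probes there is such a sum with mean $\sum_l\pi_{kl}/p\le1$, by (4) and (5).

Apply Chernoff bounds, with a union bound over the workers and over the $nP\le n^3$ combinations of a row and a pool. Since $d\ge L$, these three kinds of counts are respectively $O(dP/N)$, $O(rP+L)$ and $O(L)$, simultaneously, with probability at least $1-n^{-6}$. Both caps then hold. ∎

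### B.4 Adaptive Sampling with Correlated Scores

The next lemma extends the argument of [12, 13] to random, correlated scores. Let $F$ be a matrix with $n$ rows. Let $e_k$ be the component of row $k$ orthogonal to the span of the rows in $I$, and put $\Phi(I)=\sum_k|e_k|^2$.

**Lemma 4.** *Let $\widehat\mu_k>0$ be random scores with means $\mu_k\ge|e_k|^2$. Suppose their covariances are nonnegative, with $\sum_{k'}\operatorname{Cov}(\widehat\mu_k,\widehat\mu_{k'})\le\kappa\mu_k$ for all $k$. Form $I'$ by adding to $I$ a total of $D$ rows, drawn independently with probabilities proportional to the scores. With $S=\sum_k\mu_k$,*
$$\mathbb E\,\Phi(I')\le\|F-F_r\|_F^2+r\Big(\frac SD+2\kappa\Big).$$

*Proof.* Let $\widehat S=\sum_k\widehat\mu_k$, and let $D_k$ be the number of times row $k$ is drawn. Define
$$\omega_k=\frac{D_k\widehat S}{D\mu_k}.$$
These weights are used only in the analysis. We have $\mathbb E[\omega_k\mid\widehat\mu]=\widehat\mu_k/\mu_k$, and hence $\mathbb E\omega_k=1$.

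The covariance formula for the multinomial distribution gives
$$\operatorname{Cov}(\omega\mid\widehat\mu)\preceq\operatorname{diag}\Big(\frac{\widehat S\,\widehat\mu_k}{D\mu_k^2}\Big),$$
and the hypothesis gives $\mathbb E[\widehat S\widehat\mu_k]\le(S+\kappa)\mu_k$. A symmetric matrix with nonnegative entries is dominated by the diagonal matrix of its row sums, since the difference is a graph Laplacian. So $\operatorname{Cov}(\widehat\mu)\preceq\kappa\operatorname{diag}(\mu_k)$. By the law of total covariance,
$$\operatorname{Cov}(\omega)\preceq\zeta\operatorname{diag}(1/\mu_k),\qquad\zeta=S/D+2\kappa.\tag{6}$$

Let $E$ be the matrix with rows $e_k$, and let $\Omega=\operatorname{diag}(\omega)$. Let $\Theta\in\mathbb R^{n\times r}$ have the top $r$ left singular vectors of $F$ as its columns. Every row of
$$F'=(F-E)+\Theta\Theta^\top\Omega E$$
lies in the span of the rows indexed by $I'$. Hence
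$$\Phi(I')\le\|F-F'\|_F^2=\|(\mathrm{Id}-\Theta\Theta^\top)E\|_F^2+\|\Theta^\top(\mathrm{Id}-\Omega)E\|_F^2.$$
The matrix $E$ is $F$ multiplied on the right by an orthogonal projection. So the first term is at most $\|F-F_r\|_F^2$. Applying (6) to each entry, the second term has expectation at most
$$\zeta\sum_{j\le r}\sum_k\Theta_{kj}^2\,\frac{|e_k|^2}{\mu_k}\le r\zeta.\qquad∎$$

### B.5 Completing the Proof

**Error.** Apply Lemma 4 to $F=[A,\ \sqrt\delta\,\mathrm{Id}_n]$. Put $\tau=\|A-A_r\|_F^2$. Then $\|F-F_r\|_F^2\le\tau+1$ and $\Phi(I)\le nm+1$.

For $k\notin I$ we have $|e_k|^2=\rho_k+\delta$. For $k\in I$ we have $e_k=0$ and $\rho_k\le\delta$. Consequently
$$|e_k|^2\le\mu_k,\qquad\sum_k\rho_k\le\Phi(I)+1.$$
Lemma 2 then gives $\mathbb E[S\,\mathbb I_{\mathcal E_2}\mid I]\le3\Phi(I)+4$.

On $\mathcal E_2$, use Lemmas 3 and 4 with $D=6r$. The complement of $\mathcal E_2$ contributes at most $2n^{-6}(nm+1)\le1$. Therefore
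$$\mathbb E[\Phi(I')\mid I]\le\tfrac12\Phi(I)+\tau+108\frac{nm}P+3.$$
Since $2^L\ge nm$, after $L$ phases we have
$$\mathbb E\,\Phi(I)\le2\tau+216\frac{nm}P+8.$$
Applying Lemmas 1 and 2 to the final fit yields
$$\mathbb E\|A-\widehat A\|_F^2\le3\big(\mathbb E\,\Phi(I)+1\big)+14n^5\cdot n^{-6}\le6\tau+648\frac{nm}P+32.$$

Some cap is exceeded with probability at most $3(L+1)n^{-6}\le n^{-2}$. The output is then zero, with squared error at most $nm$. So the caps add at most 1 to the expected error. Since $P\le nm$, the stated bound follows.

**Load.** Per phase, Steps 1, 3 and 4 have loads $O(dL^2)$, $O(dL)$ and $O(dP/N)$. The caps on kept columns and on probes are checked by summing counts beforehand. A host refuses points beyond its own cap and signals the stop.

In Step 5, each term of each score is known to a designated worker. Drawing a row proportionally to its score amounts to drawing a term proportionally to its value. Each worker draws a candidate among its own terms. The candidates are then merged along a binary tree, with probabilities proportional to the subtree totals. This has load $O(1)$ per draw.

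Summing over the phases gives $O(rL^4+rL^2P/N)$.

**Evaluated pairs.** An evaluated entry lies in a row of the final set $I$, lies in a column kept at the last level of some Step 1, or is a probe. These cases account for at most $dm$, $O(ndL^2)$ and $O(L^2(rP+L))$ entries respectively. The total is $O(rnL^3+rL^2P)$.

**Independence.** No sampling probability and no cap depends on which worker initially holds a point. Hence the law of $\widehat A$ does not depend on the partition. ∎

## C Proofs of Theorem 2 and Corollary 1

Let $\eta=\mathbb E(|h(X_1,Z_1)|-M)_+^2$, so that $\mathbb E\|H-MA\|_F^2=nm\,\eta$. The matrix
$$H'_{kl}=h_1(X_k)+h_2(Z_l)-U(h)+\sum_{j\le r}s_j\phi_j(X_k)\psi_j(Z_l)$$
has rank at most $r+2$, and $\mathbb E\|H-H'\|_F^2=nm\,\tau_r$. Hence
$$M^2\,\mathbb E\|A-A_{r+2}\|_F^2\le\mathbb E\|MA-H'\|_F^2\le2nm(\eta+\tau_r).$$
Theorem 1, applied conditionally on the data, gives
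$$\mathbb E\|H-\widehat H\|_F^2\le2nm\,\eta+2M^2\,\mathbb E\|A-\widehat A\|_F^2\le nm\Big(24\tau_r+26\eta+1400\frac{M^2}P\Big).$$
By the last assertion of Theorem 1, Proposition 1 applies. Since $\|\Pi_nR\,\Pi_m\|_F\le\|R\|_F$ and $nm\le4(n-1)(m-1)$, Theorem 2 follows. ∎

For Corollary 1(i), we have $\tau_r\to0$ and $M^2/P=1/(NL)\to0$. Also $\eta\to0$, by dominated convergence. Thus $\varepsilon\to0$. Since $N/T-1\le(N-1)/T$, comparison with (1) proves the limit.

A worker with extra load $\Lambda$ sees at most $n/N+\Lambda$ points of the first sample and $Tm/N+\Lambda$ points of the second. With $\Lambda=O(rL^4)=o(m/N)$, the product of these numbers is $(1+o(1))Tnm/N^2$.

For (ii), we have $\varepsilon^2=O(1/(NL^2))$. The excess variance is therefore $O(1/(nmL^2))$, while $\operatorname{Var}(U_{\mathbf n})\ge\sigma_0^2/(nm)$. The load is $O(rL^4)$. ∎

## D Proof of Theorem 3

Since $N\le m$, we have $Q\ge n$, and so $K\le17Q/n$.

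### D.1 The Spectral Tail

The claim is trivial if $\lambda_K=0$. Otherwise put
$$v=\sum_j\min\{\lambda_j,\lambda_K\},\qquad q_j=\frac{\min\{\lambda_j,\lambda_K\}}v.$$
Then $\sum_{j>K}\lambda_j\le v\le1$ and $q_j\le1/K$.

Let $Z_1=j$ with probability $q_j$. Let $X_1$ be a sequence of independent signs with mean $\theta\in[-1,1]$. Take $h(x,z)=\sqrt v\,x_z$, so that $|h|\le1$ and $U(h)=\sqrt v\,\theta$. The expansion
$$h(x,z)-U(h)=\sum_j\sqrt v\,(x_j-\theta)\,\mathbb I\{z=j\}$$
has orthogonal factors in each variable. Its squared singular values are $vq_j(1-\theta^2)\le\lambda_j$, so the problem belongs to $\mathcal P(\lambda)$.

Here $\sigma_1^2\le v\sum_jq_j^2\le v/K$, $\sigma_2=0$ and $\sigma_0^2\le v$. By (2),
$$\operatorname{Var}(U_{\mathbf n})\le\frac v{Kn}+\frac v{nm}\le\frac v{8Q}.$$

Reveal all the $Z_l$ to the estimator; their law does not depend on $\theta$. Each evaluation then returns either a sign already seen or a fresh independent sign. So $\widehat U/\sqrt v$ can be simulated from $Q$ independent signs with mean $\theta$.

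For any estimator of $\theta$ from $Q$ such signs, possibly randomized, some $\theta$ has squared risk at least $(1+\sqrt Q)^{-2}$. This is the binomial minimax theorem [21, Section 5.1], rescaled to $[-1,1]$. For that $\theta$, the mean squared error of $\widehat U$ is at least $v/(4Q)$. Subtracting $v/(8Q)$ proves (i).

### D.2 The Leading Singular Values

For $j\le K$, put
$$b_j=\min\Big\{\lambda_j,\frac1{256Q}\Big\},\qquad p_j=\sqrt{b_jm/n},\qquad q_j=\sqrt{b_jn/m},\qquad b=\sum_{j\le K}b_j.$$
We may assume $b>0$. We have $p_jq_j=b_j$ and
$$\sum_{j=1}^Kp_j\le\sum_{j=1}^Kq_j\le\frac{17}{16}\sqrt{\frac Q{nm}}<\frac12.$$
Let $X_1$ and $Z_1$ take the value $j\in\{1,\dots,K\}$ with probabilities $p_j$ and $q_j$ respectively, and the value $0$ otherwise. For $\xi\in\{-1,1\}^K$, define
$$h_\xi(x,z)=\sum_{j=1}^K\xi_j\,\mathbb I\{x=z=j\}.$$
Its squared singular values are the $b_j$, so the problem belongs to $\mathcal P(\lambda)$. Also $U(h_\xi)=\sum_j\xi_jb_j$, and (2) gives
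$$\operatorname{Var}(U_{\mathbf n})\le\sum_jb_j\Big(\frac{q_j}n+\frac{p_j}m+\frac1{nm}\Big)=\sum_jb_j\Big(2\sqrt{\frac{b_j}{nm}}+\frac1{nm}\Big)\le\frac{3b}{32Q}.\tag{7}$$

Draw $\xi$ uniformly. Let $\widehat U$ be an unbiased black-box estimator with budget $Q$, which we may assume has finite variance. Let $\mathcal D_j$ be the event that it evaluates a pair with $X_k=Z_l=j$.

We claim that $\mathbb P(\mathcal D_j)\le4Qb_j$. Run the estimator with $\xi_j$ replaced by $0$. The two runs agree until such a pair is evaluated, so the event $\mathcal D_j$ is unchanged. In the modified run, the values $0$ and $j$ cannot be distinguished.

Condition on the other signs, on the estimator's randomness, and on the data with the values $0$ and $j$ merged. The evaluated pairs are then determined. The value $0$ has probability at least $1/2$ in both samples, so each of these pairs has $X_k=Z_l=j$ with conditional probability at most $(2p_j)(2q_j)$. A union bound proves the claim.

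Let $Y=\sum_j\xi_j\mathbb I_{\mathcal D_j}$. Given the data and the estimator's randomness, each newly discovered sign is uniform conditionally on the earlier answers. Thus $Y$ is the final value of a martingale with one unit increment per discovery, and
$$\mathbb EY^2=\sum_j\mathbb P(\mathcal D_j)\le4Qb.$$
Outside $\mathcal D_j$, flipping $\xi_j$ does not change the run. So $\mathbb E[\widehat U\xi_j\mathbb I_{\mathcal D_j^c}]=0$. Unbiasedness gives $\mathbb E[\widehat U\xi_j]=b_j$. Therefore $\mathbb E[\widehat UY]=b$, and the Cauchy–Schwarz inequality yields $\mathbb E\widehat U^2\ge b/(4Q)$.

On the other hand, $\mathbb E\,U(h_\xi)^2=\sum_jb_j^2\le b/(256Q)$. Together with (7), this shows that the excess variance, averaged over $\xi$, is at least
$$\frac bQ\Big(\frac14-\frac1{256}-\frac3{32}\Big)\ge\frac b{8Q}.$$
Since $\Gamma_Q(K)\le256\,b+\sum_{j>K}\lambda_j$, this bound and part (i) give the lower bound in (ii).

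### D.3 The Upper Bound

Let $r$ attain the minimum in $\Gamma_Q(\lfloor cQ/(nL^3)\rfloor)$. The rotation evaluates $Q/2$ pairs.

If $r=0$, take $\widehat H=0$. By Proposition 1, the excess variance is at most $2\sum_j\lambda_j/Q$.

If $r\ge1$, take $M=1$, and let $P$ be the largest multiple of $N$ not exceeding $cQ/(rL^2)$. The latter number is at least $nL\ge N$, so $P\ge cQ/(2rL^2)$. For small $c$, we have $r\le m-2$ and $P\le nm$, and the protocol evaluates $O(cQ)\le Q/2$ pairs. Theorem 2 bounds the excess variance by
$$\frac{2C}Q\Big(\sum_{j>r}\lambda_j+\frac{2rL^2}{cQ}\Big),$$
which proves the upper bound in (ii). ∎
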